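\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathbf I}
\newcommand{\cO}{\mathcal O}
\newcommand{\wt}{\widehat\theta}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of convergence for the hybrid\\ stochastic Newton algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bercu, Fredes and Gbaguidi that their
hybrid stochastic Newton algorithm for logistic regression converges almost
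surely. It rests on one fact: the excess risk plus a multiple of the trace of
the gain matrix is a nonnegative supermartingale. A single identity then reduces
their rates of convergence, central limit theorem and quadratic strong law to
statements about a random walk with bounded increments. The rates come out with
$\log\log n$ in place of $\log n$ when the two weights of the algorithm add up to
less than $2$, and we show that the announced rate is false otherwise. A variant
of the argument covers the plain, untruncated stochastic Newton algorithm.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} 62L20, 62J12, 60F15, 60F05.\\
\textbf{Keywords and phrases:} stochastic Newton algorithm; logistic regression;
supermartingale; law of the iterated logarithm; quadratic strong law.

\section{Introduction}

We consider the problem of minimizing over $\R^d$ the logistic risk
\[
  G(h)=\E\big[\log(1+\exp(h^T\Phi))-h^T\Phi\,Y\big]
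\]
from a stream $(\Phi_n,Y_n)$ of independent copies of a pair $(\Phi,Y)$ with
values in $\R^d\times\{0,1\}$. The model is
$\PP(Y=1\mid\Phi)=\pi(\theta^T\Phi)$, where $\pi(t)=e^t/(1+e^t)$ and
$\theta\in\R^d$ is unknown. With $\pi'=\pi(1-\pi)$, the derivatives of $G$ are
\begin{equation}\label{derivatives}
  \nabla G(h)=\E\big[(\pi(h^T\Phi)-Y)\Phi\big],\qquad
  \nabla^2G(h)=\E\big[\pi'(h^T\Phi)\Phi\Phi^T\big].
\end{equation}
Given $\Phi$, the label $Y$ has mean $\pi(\theta^T\Phi)$ and variance
$\pi'(\theta^T\Phi)$. Hence $\nabla G(\theta)=0$, and the matrix
$H=\nabla^2G(\theta)$ has two expressions,
\begin{equation}\label{fisher}
  H=\E\big[\pi'(\theta^T\Phi)\Phi\Phi^T\big]
   =\E\big[(\pi(\theta^T\Phi)-Y)^2\Phi\Phi^T\big].
\end{equation}

Stochastic Newton algorithms estimate $\theta$ and $H$ together. Bercu, Godichon
and Portier \cite{BGP} started from the first expression in \eqref{fisher}. They
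proved the convergence of a truncated algorithm and left the untruncated one
open. Truncation is also used in \cite{BG,VW}, while Lee et al.\ \cite{LCKC}
replace it by a warm start from a batch estimator. The second expression
corresponds to the online Newton step of Hazan, Agarwal and Kale \cite{HAK}.

Bercu, Fredes and Gbaguidi \cite{BFG} combined the two expressions in a hybrid
algorithm without truncation. Their main theorem is its almost sure convergence,
from which they go on to rates, a central limit theorem and a quadratic strong
law. For the convergence, they use a case distinction on the drift, an auxiliary
martingale and the Robbins--Siegmund theorem \cite{RS}. For the other results,
they split the error into a martingale and three remainders, compute the
predictable quadratic variation, and apply a strong law, a central limit theorem
and a quadratic strong law for multidimensional martingales. We know of no other
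proof of these results.

Our contribution is to replace these steps by two observations. Let $\wt_n$ be
the estimate and $S_n^{-1}$ the gain matrix. The first observation is that, for
an explicit constant $K$,
\[
  G(\wt_n)-G(\theta)+K\Tr S_n^{-1}
\]
is a nonnegative supermartingale. The second is that the error is best studied
through $S_n(\wt_n-\theta)$. When the two weights add up to $1$, this vector
equals the score
\begin{equation}\label{score}
  N_n=\sum_{k=1}^n\xi_k,\qquad \xi_k=(Y_k-\pi(\theta^T\Phi_k))\Phi_k,
\end{equation}
up to a term of order $1+\sum_{k<n}\|\wt_k-\theta\|^2$. Other weights add one
linear term. Since the $\xi_k$ are independent and identically distributed, we
need nothing about martingales beyond the two basic convergence theorems.

Both observations have antecedents. The risk is the Lyapunov function of
\cite{BGP,BFG}, and the decrease of $\Tr S_n^{-1}$ already controls the squared
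steps in \cite{BFG}. We use the same decrease to control the correlation between
the gain and the current gradient as well. Telescoping such a correlation is a
familiar device for adaptive gradient methods, see Chen et al.\ \cite{CLSH}.
Multiplying the error by the information matrix comes from recursive least
squares, and is done for other nonlinear recursions by Sharia \cite{Sharia} and
Li et al.\ \cite{LSZZ}. The almost sure approximation of stochastic algorithms by
sums of their noise terms goes back to Kersting \cite{Kersting} and Ruppert
\cite{Ruppert}. Finally, we follow \cite{BGP,BFG} in comparing the Hessian
estimates with their values at the true parameter.

Section~\ref{sec:algo} recalls the algorithm and its assumptions, and
Section~\ref{sec:main} states the results. Appendix~\ref{app:conv} proves the
main theorem, and Appendices~\ref{app:rates} to~\ref{app:qsl} prove the three
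theorems that follow it. The last two appendices contain complements on which
these proofs do not depend.

\section{The hybrid stochastic Newton algorithm}\label{sec:algo}

Fix weights $\alpha\geqslant0$ and $\beta>0$, and put $s=\alpha+\beta$. The
algorithm of \cite{BFG} starts from $S_0=\I_d$ and from a vector $\wt_0$ that is
deterministic, or bounded and independent of the data. For $n\geqslant0$, it sets
\begin{gather}
  a_{n+1}=\pi'(\wt_n^T\Phi_{n+1}),\qquad
  b_{n+1}=(\pi(\wt_n^T\Phi_{n+1})-Y_{n+1})^2,\qquad
  c_{n+1}=\alpha a_{n+1}+\beta b_{n+1},\nonumber\\
  S_{n+1}=S_n+c_{n+1}\Phi_{n+1}\Phi_{n+1}^T,\qquad
  \wt_{n+1}=\wt_n-S_{n+1}^{-1}Z_{n+1},\label{algo}
\end{gather}
where $Z_{n+1}=(\pi(\wt_n^T\Phi_{n+1})-Y_{n+1})\Phi_{n+1}$. The Hessian is
estimated through
\[
  \overline H_n=\frac1n\sum_{k=1}^na_k\Phi_k\Phi_k^T,\qquad
  \overline\Sigma_n=\frac1n\sum_{k=1}^nb_k\Phi_k\Phi_k^T,\qquad
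  \overline S_n=\frac{S_n}n=\alpha\overline H_n+\beta\overline\Sigma_n+\frac{\I_d}n.
\]
If $\F_n$ is generated by $\wt_0$ and the first $n$ observations, then
$\E[Z_{n+1}\mid\F_n]=\nabla G(\wt_n)$. We work under the hypotheses of \cite{BFG}.

\begin{assumption}\label{A1}
Both $H$ and $\E[\Phi\Phi^T]$ are positive definite.
\end{assumption}
\begin{assumption}\label{A2}
For some constant $d_\Phi$, we have $\|\Phi\|\leqslant d_\Phi$ almost surely.
\end{assumption}

By \eqref{derivatives}, $\|\nabla G\|\leqslant d_\Phi$, and $\nabla^2G$ is
Lipschitz, positive definite and of norm at most $d_\Phi^2/4$. Thus $\theta$ is
the only minimizer of $G$. Denote the error and the excess risk by
\[
  x_n=\wt_n-\theta,\qquad T_n=G(\wt_n)-G(\theta).
\]
If $m>0$ is the minimum of $G-G(\theta)$ on the unit sphere around $\theta$,
convexity gives
\begin{equation}\label{convex}
  m(\|x_n\|-1)\leqslant T_n\leqslant x_n^T\nabla G(\wt_n).
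\end{equation}
Each step has length at most $d_\Phi$, so each $x_n$ is a bounded random vector.

Matrices carry the operator norm. The letter $C$ denotes deterministic constants,
whereas $\cO$ and $o$ hold almost surely and may depend on the path. We use the
almost sure convergence of nonnegative supermartingales and of martingales
bounded in $L^2$ \cite{Williams}. We also use three classical theorems on
independent summands \cite{Petrov}: the strong law of large numbers, Lindeberg's
central limit theorem and Kolmogorov's law of the iterated logarithm. The last
one says that partial sums $W_n$ of independent, centered, uniformly bounded real
variables with $v_n=\Var W_n\to\infty$ satisfy
$\limsup|W_n|/\sqrt{2v_n\log\log v_n}=1$ almost surely. In particular, a centered
random walk with bounded increments is $\cO(\ell_n)$, where
\[
  \ell_n=\sqrt{n\log\log n}.
\]

\section{Main results}\label{sec:main}

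Theorems~\ref{th:conv} to~\ref{th:qsl} are numbered like their counterparts in
\cite{BFG}. We begin with the main one.

\begin{theorem}\label{th:conv}
Under Assumptions~\ref{A1} and~\ref{A2}, almost surely,
\[
  \wt_n\to\theta,\qquad \overline H_n\to H,\qquad
  \overline\Sigma_n\to H,\qquad \overline S_n\to sH.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

Our proof also removes a gap. Inequality (28) of \cite{BFG} implies that the mean
step never points uphill for $G$. It is obtained by fixing the sign of
$\nabla G(\wt_n)^TS_n^{-1}Z_{n+1}$ and then conditioning on $\F_n$, but this sign
is not $\F_n$-measurable. Indeed, let $d=1$, $\Phi=1$ and $p=\pi(\theta)\neq1/2$.
At $\wt_n=\theta$,
\[
  \E[S_{n+1}^{-1}Z_{n+1}\mid\F_n]
  =\frac{p(1-p)}{S_n+\alpha H+\beta p^2}-\frac{p(1-p)}{S_n+\alpha H+\beta(1-p)^2}\neq0,
\]
so the mean step points uphill when $\wt_n$ lies slightly to one side of $\theta$.
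The trace term in our supermartingale absorbs this bias.

We turn to the rates of convergence.

\begin{theorem}\label{th:rates}
Under Assumptions~\ref{A1} and~\ref{A2}, if $s<2$, then
\begin{equation}\label{rates}
  \|\wt_n-\theta\|^2+\|\overline S_n-sH\|^2+\|\overline S_n^{-1}-(sH)^{-1}\|^2
  =\cO\Big(\frac{\log\log n}n\Big)\qquad\text{a.s.}
\end{equation}
If $s\geqslant2$, the left-hand side is almost surely
$\cO(n^{-2/s+\varepsilon})$ for every $\varepsilon>0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rates}.\end{proof}

In \cite{BFG}, the three terms are stated to be $\cO(\log n/n)$ for every $s$. For
$s<2$, the bound \eqref{rates} is stronger. For $s\geqslant2$, that statement is
false, as Theorem~\ref{th:sharp} shows. The next two theorems concern the
efficient choice $s=1$.

\begin{theorem}\label{th:clt}
Under Assumptions~\ref{A1} and~\ref{A2}, if $s=1$, then
\begin{equation}\label{linear}
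  \wt_n-\theta=\frac1nH^{-1}N_n+\cO\Big(\frac{\log^2n}n\Big)\qquad\text{a.s.}
\end{equation}
Consequently,
\[
  \sqrt n(\wt_n-\theta)\xrightarrow{\ \mathcal L\ }\mathcal N_d(0,H^{-1}),\qquad
  n\big(G(\wt_n)-G(\theta)\big)\xrightarrow{\ \mathcal L\ }\tfrac12\chi^2(d).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:clt}.\end{proof}

\begin{theorem}\label{th:qsl}
Under Assumptions~\ref{A1} and~\ref{A2}, if $s=1$, then almost surely
\[
  \frac1{\log n}\sum_{k=1}^n(\wt_k-\theta)(\wt_k-\theta)^T\to H^{-1},\qquad
  \frac1{\log n}\sum_{k=1}^n\big(G(\wt_k)-G(\theta)\big)\to\frac d2.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:qsl}.\end{proof}

We close with two complements. The first shows that the condition $s<2$ cannot be
dropped. As $S_n^{-1}$ behaves like $H^{-1}/(sn)$, this is the usual requirement
in stochastic approximation that the gain constant, here $1/s$, exceed $1/2$; see
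for instance \cite{Zhang}.

\begin{theorem}\label{th:sharp}
Under Assumptions~\ref{A1} and~\ref{A2}, if $s\geqslant2$, then the event
$\|\wt_n-\theta\|^2=\cO(\log n/n)$ has probability zero. If moreover $d=1$,
$\Phi=1$, $\theta\neq0$ and $\alpha>0$, the same is true for each of the other
two terms in \eqref{rates}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

The second complement shows that the hybrid term can be omitted.

\begin{theorem}\label{th:plain}
Theorems~\ref{th:conv} to~\ref{th:qsl} remain true when $\alpha>0$ and $\beta=0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:plain}.\end{proof}

The case $\alpha=1$, $\beta=0$ is the untruncated algorithm whose convergence was
left open in \cite[Section~3]{BGP}. Theorem~\ref{th:plain} answers that question
for bounded features, though not under the weaker moment conditions of
\cite{BGP}.

\section{Conclusion}

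The convergence of the hybrid algorithm follows from one supermartingale, and its
finer asymptotics are read from the score at the true parameter. Besides being
shorter, this route gives iterated logarithm rates and determines the weights for
which they hold. Both steps use the boundedness of $\Phi$. It would be of
interest to find an equally short proof under moment conditions.

\appendix

\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}

\begin{proof}
Fix $n$, drop the index $n+1$ from $\Phi,Z,b,c$, and put
$D=S_n^{-1}-S_{n+1}^{-1}$. We have $S_{n+1}S_n^{-1}\Phi=(1+g)\Phi$ with
$g=c\,\Phi^TS_n^{-1}\Phi\geqslant0$, so that
\[
  D=S_{n+1}^{-1}(c\,\Phi\Phi^T)S_n^{-1}
   =c(1+g)\,(S_{n+1}^{-1}\Phi)(S_{n+1}^{-1}\Phi)^T.
\]
Hence $\|D\|=\Tr D$, and the step $\wt_{n+1}-\wt_n=-S_n^{-1}Z+DZ$ has squared
length $b\|S_{n+1}^{-1}\Phi\|^2\leqslant(b/c)\Tr D$. Since $\|Z\|$ and
$\|\nabla G\|$ are at most $d_\Phi$ and $\|\nabla^2G\|\leqslant d_\Phi^2/4$,
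Taylor's formula gives
\begin{equation}\label{step}
  T_{n+1}\leqslant T_n-\nabla G(\wt_n)^TS_n^{-1}Z+d_\Phi^2\Big(1+\frac b{8c}\Big)\Tr D.
\end{equation}
Now $b/c\leqslant1/\beta$ and $\|S_n\|\leqslant1+sd_\Phi^2n$. With
$K=d_\Phi^2(1+1/(8\beta))$, the nonnegative sequence $V_n=T_n+K\Tr S_n^{-1}$
therefore satisfies
\begin{equation}\label{super}
  \E[V_{n+1}\mid\F_n]\leqslant V_n-\frac{\|\nabla G(\wt_n)\|^2}{1+sd_\Phi^2n}.
\end{equation}
Thus $V_n$ converges almost surely, and so does $T_n$, because $\Tr S_n^{-1}$ is
nonincreasing. Taking expectations in \eqref{super} and summing, we find that
$\sum\|\nabla G(\wt_n)\|^2/n$ has finite mean, whence
$\liminf\|\nabla G(\wt_n)\|=0$ almost surely. The first inequality in
\eqref{convex} shows that $(x_n)$ is bounded, and the second then shows that the
limit of $T_n$ is $0$. Every limit point of $(\wt_n)$ thus minimizes $G$, so
$\wt_n\to\theta$.

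Let $a_k^*,b_k^*,c_k^*$ be the values of $a_k,b_k,c_k$ when $\wt_{k-1}$ is
replaced by $\theta$. As $\pi$, $\pi'$ and $\pi''$ are bounded,
\begin{equation}\label{lip}
  |a_k-a_k^*|+|b_k-b_k^*|+|c_k-c_k^*|\leqslant C\|x_{k-1}\|.
\end{equation}
The right-hand side tends to $0$, so this replacement changes $\overline H_n$,
$\overline\Sigma_n$ and $\overline S_n$ by $o(1)$. Their limits now follow from
the strong law of large numbers and \eqref{fisher}.
\end{proof}

\section{Proof of Theorem~\ref{th:rates}}\label{app:rates}

\begin{proof}
Put $X_n=\sum_{k=0}^{n-1}x_k$ and $Q_n=1+\sum_{k=0}^{n-1}\|x_k\|^2$. We first
prove the identity
\begin{equation}\label{key}
  S_nx_n=N_n+(s-1)HX_n+\cO(Q_n).
\end{equation}
By \eqref{algo}, then \eqref{lip} and Taylor's formula for $\pi$,
\begin{align*}
  S_{k+1}x_{k+1}-S_kx_k&=c_{k+1}\Phi_{k+1}\Phi_{k+1}^Tx_k-Z_{k+1}\\
  &=\xi_{k+1}+(c_{k+1}^*-a_{k+1}^*)\Phi_{k+1}\Phi_{k+1}^Tx_k+\cO(\|x_k\|^2).
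\end{align*}
By \eqref{fisher}, the matrices $B_k=(c_k^*-a_k^*)\Phi_k\Phi_k^T-(s-1)H$ are
uniformly bounded martingale differences. So \eqref{key} follows by summation
from the bound
\begin{equation}\label{mart}
  \sum_{k=0}^{n-1}B_{k+1}x_k=\cO(Q_n),
\end{equation}
which holds for any such sequence $(B_k)$ by a standard argument. Namely,
$Q_{k+1}$ is $\F_k$-measurable and
$\|x_k\|^2/Q_{k+1}^2\leqslant1/Q_k-1/Q_{k+1}$. Hence
$M_n=\sum_{k<n}B_{k+1}x_k/Q_{k+1}$ is a martingale bounded in $L^2$, and it
converges. Summation by parts bounds the sum in \eqref{mart} by
$2Q_n\sup_k\|M_k\|$.

The rest of the argument is pathwise. Let $\gamma=1-1/s$, and multiply
\eqref{key} by $\overline S_n^{-1}$, which tends to $(sH)^{-1}$. Since
$N_n=\cO(\ell_n)$, there is a finite $L>0$ such that, for large $n$,
\begin{equation}\label{nx}
  \|nx_n-\gamma X_n\|\leqslant o(\|X_n\|)+L(Q_n+\ell_n).
\end{equation}
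Take $\rho>\max(\gamma,0)$ and set $y_n=\|X_n\|+(2L/\rho)Q_n$. Then
$n\|x_n\|=\cO(y_n+\ell_n)$. From \eqref{nx} and $x_n\to0$, we get for large $n$
\[
  \|X_{n+1}\|-\|X_n\|\leqslant\frac{\gamma\|X_n\|+LQ_n+L\ell_n+o(y_n)}n,\qquad
  Q_{n+1}-Q_n=\|x_n\|^2=\frac{o(y_n+\ell_n)}n.
\]
As $\gamma\|X_n\|+LQ_n\leqslant\max(\gamma,\rho/2)\,y_n$ and
$\max(\gamma,\rho/2)<\rho$, it follows that eventually
$y_{n+1}\leqslant(1+\rho/n)y_n+2L\ell_n/n$. Dividing by
$\prod_{k=1}^n(1+\rho/k)$, which is of exact order $n^\rho$, and summing, we obtain
\begin{equation}\label{gronwall}
  y_n=\cO\Big(n^\rho\sum_{k=3}^n\frac{\ell_k}{k^{1+\rho}}\Big).
\end{equation}
If $s<2$, then $\gamma<1/2$, and a choice $\rho<1/2$ gives
$n\|x_n\|=\cO(\ell_n)$. If $s\geqslant2$, the series converges, and
$n\|x_n\|=\cO(n^\rho)$ for every $\rho>1-1/s$. These are the stated rates for
$\wt_n$.

Finally, \eqref{lip} and the law of the iterated logarithm for
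$\sum_k(c_k^*\Phi_k\Phi_k^T-sH)$ give
\begin{equation}\label{hess}
  S_n-snH=\cO\Big(\ell_n+\sum_{k=0}^{n-1}\|x_k\|\Big).
\end{equation}
So $\overline S_n$ has the same rates. They pass to $\overline S_n^{-1}$ because
inversion is Lipschitz near $sH$.
\end{proof}

\section{Proof of Theorem~\ref{th:clt}}\label{app:clt}

\begin{proof}
For $s=1$, identity \eqref{key} reads $nHx_n=N_n-n(\overline S_n-H)x_n+\cO(Q_n)$.
By \eqref{rates}, the last two terms are $\cO(\log^2n)$, which proves
\eqref{linear}. The $\xi_k$ are independent, identically distributed and
centered, with covariance $H$ by \eqref{fisher}. The classical central limit
theorem then gives the first limit. The second follows from it and from Taylor's
formula
\begin{equation}\label{risk}
  \big|T_n-\tfrac12x_n^THx_n\big|\leqslant C\|x_n\|^3.\qedhere
\end{equation}
\end{proof}

\section{Proof of Theorem~\ref{th:qsl}}\label{app:qsl}

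\begin{proof}
We treat the random walk by the second moment method customary for logarithmic
averages \cite{LP}. Fix $v\in\R^d$, and let $W_k=v^TN_k$, $\sigma^2=v^THv$ and
$A_n=\sum_{k=1}^nW_k^2/k^2$. Then $\E[A_n]/\log n\to\sigma^2$. For
$j\leqslant k$, we have $\E[W_k^2\mid\F_j]=W_j^2+(k-j)\sigma^2$, so
$\Cov(W_j^2,W_k^2)=\Var(W_j^2)\leqslant\E[W_j^4]\leqslant Cj^2$. Therefore
\[
  \Var A_n\leqslant2C\sum_{1\leqslant j\leqslant k\leqslant n}\frac1{k^2}
  \leqslant2C(1+\log n).
\]
By Chebyshev's inequality and the Borel--Cantelli lemma, $A_n/\log n\to\sigma^2$
almost surely along $n_i=2^{i^2}$. The whole sequence converges, since $A_n$ is
nondecreasing and $\log n_{i+1}/\log n_i\to1$. By polarization,
\[
  \frac1{\log n}\sum_{k=1}^n\frac{N_kN_k^T}{k^2}\to H\qquad\text{a.s.}
\]
By \eqref{linear}, $x_kx_k^T-k^{-2}H^{-1}N_kN_k^TH^{-1}=\cO(k^{-3/2}\log^3k)$ is
summable, which gives the first limit. The second follows from \eqref{risk},
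because $x_k^THx_k=\Tr(Hx_kx_k^T)$ and $\sum\|x_k\|^3<\infty$ by \eqref{rates}.
\end{proof}

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

\begin{proof}
Let $r_n=\sqrt{n\log n}$, let $\mathcal E$ be the event $nx_n=\cO(r_n)$, and put
$z_n=N_n+(s-1)HX_n$. On $\mathcal E$, we have $Q_n=\cO(\log^2n)$, and
$S_n-snH=\cO(r_n)$ by \eqref{hess}. Thus \eqref{key} gives
$z_n=snHx_n+\cO(\log^2n)=\cO(r_n)$, and
\[
  z_{n+1}=z_n+\xi_{n+1}+(s-1)Hx_n
  =\Big(1+\frac\gamma n\Big)z_n+\xi_{n+1}+\cO\Big(\frac{\log^2n}n\Big).
\]
The product $p_n=\prod_{k=1}^{n-1}(1+\gamma/k)$ is asymptotic to a positive
multiple of $n^\gamma$. Hence, on $\mathcal E$,
\begin{equation}\label{zn}
  \frac{z_{n+1}}{p_{n+1}}-\frac{z_n}{p_n}
  =\frac{\xi_{n+1}}{p_{n+1}}+\cO\Big(\frac{\log^2n}{n^{1+\gamma}}\Big).
\end{equation}

If $s=2$, then $\gamma=1/2$, and summing \eqref{zn} gives
$\sum_{k\leqslant n}\xi_k/p_k=\cO(\sqrt{\log n})$ on $\mathcal E$. Each
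coordinate of this sum has variance of exact order $\log n$, so Kolmogorov's law
of the iterated logarithm forces $\PP(\mathcal E)=0$.

If $s>2$, then $\gamma>1/2$ and $z_n/p_n\to0$ on $\mathcal E$. Summing \eqref{zn}
from $n$ to infinity shows that $z_n/\sqrt n+\tau_n\to0$ on $\mathcal E$, where
$\tau_n=p_nn^{-1/2}\sum_{k>n}\xi_k/p_k$. The terms of $\tau_n$ are bounded by
$d_\Phi/\sqrt n$, and its covariance tends to $H/(2\gamma-1)$. By Lindeberg's
theorem, the distribution function of its first coordinate $\tau_n'$ converges,
necessarily uniformly, to that of a nondegenerate Gaussian law. Since $\tau_n$ is
independent of $z_n$, Fatou's lemma gives, for every $\varepsilon>0$,
\[
  \PP(\mathcal E)\leqslant\liminf_{n\to\infty}\,\sup_{t\in\R}
  \PP(|t+\tau_n'|\leqslant\varepsilon)\leqslant C\varepsilon.
\]
Again $\PP(\mathcal E)=0$.

In the one-dimensional example,
$c_{k+1}=c_{k+1}^*+(\alpha\pi''(\theta)-2\beta H\xi_{k+1})x_k+\cO(x_k^2)$. Summing
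and applying \eqref{mart} with $B_k=\xi_k$, we get
\[
  S_n-snH=\alpha\pi''(\theta)X_n+\cO(\ell_n+Q_n),\qquad\alpha\pi''(\theta)\neq0.
\]
Consider a path on which $S_n-snH=\cO(r_n)$. There $X_n=\cO(r_n+Q_n)$, and
$nx_n=\cO(r_n+Q_n)$ by \eqref{key}. As $x_n\to0$, eventually
$Q_{n+1}\leqslant(1+1/(4n))Q_n+r_n/n$, which yields $Q_n=\cO(r_n)$ as in
\eqref{gronwall}. The path thus lies in the null event $\mathcal E$. Lastly,
$\overline S_n^{-1}-(sH)^{-1}$ is of the same order as $\overline S_n-sH$.
\end{proof}

\section{Proof of Theorem~\ref{th:plain}}\label{app:plain}

\begin{proof}
The condition $\beta>0$ served only to bound $b/c$ in \eqref{step}, so it is
enough to prove $\wt_n\to\theta$. From $\pi'(t)\geqslant e^{-|t|}/4$ and
\eqref{convex}, we now have $b/c\leqslant Ce^{\lambda T_n}$ with
$\lambda=d_\Phi/m$. The concave function $\varphi(t)=(1-e^{-\lambda t})/\lambda$
satisfies $\varphi(T_{n+1})-\varphi(T_n)\leqslant e^{-\lambda T_n}(T_{n+1}-T_n)$.
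By \eqref{step}, for a large enough constant $K'$, the nonnegative sequence
$V_n'=\varphi(T_n)+K'\Tr S_n^{-1}$ obeys
\[
  \E[V_{n+1}'\mid\F_n]\leqslant
  V_n'-e^{-\lambda T_n}\frac{\|\nabla G(\wt_n)\|^2}{1+sd_\Phi^2n}.
\]
Hence $T_n$ has an almost sure limit $T_\infty\in[0,\infty]$. The argument after
\eqref{super} shows that $\wt_n\to\theta$ on the event $T_\infty<\infty$.

To see that this event has probability one, we use the quadratic form
$U_n=x_n^TS_nx_n$, as in \cite{HAK,LCKC}. With the index $n+1$ dropped as before,
\eqref{algo} gives
\[
  U_{n+1}=U_n-2x_n^TZ+c\,(\Phi^Tx_n)^2+Z^TS_{n+1}^{-1}Z.
\]
The last term is at most $d_\Phi^2$. The one before it is at most
$\alpha\sup_t\pi'(t)(|t|+d_\Phi\|\theta\|)^2$, which is finite. With
\eqref{convex}, we obtain $\E[U_{n+1}]\leqslant\E[U_n]-2\E[T_n]+C$. Since
$U_n\geqslant0$, the averages $n^{-1}\sum_{k<n}T_k$ have bounded means. They tend
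to $T_\infty$, so $\E[T_\infty]<\infty$ by Fatou's lemma.
\end{proof}

\end{document}
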